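# Balanced self-adjusted sampling and online weighted histogram analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider estimating free energies and expectations for $m$ overlapping distributions, each accessed through its own stream of draws. Self-adjusted mixture sampling does this online with a gain known in closed form, but even with independent draws it is less efficient than offline weighted histogram analysis. First, we show that this loss can be removed by choosing labels with a deterministic balancing rule. The resulting recursion keeps the same gain, stores $O(m)$ numbers, and neither estimates a matrix nor averages its iterates. For ergodic streams satisfying a root-$n$ maximal inequality, its estimates of free energies and bounded expectations after $t$ draws are within $o_p(t^{-1/2})$ of the offline estimates, global or local. For independent draws and a sufficiently long burn-in, we give a finite-sample bound with the exact offline variance in its leading term and a remainder of order $1/t$, up to logarithms. Second, we prove a descent property of self-adjustment that does not require detailed balance. On every strongly connected data set, it yields global convergence of the stochastic solution of the weighted histogram equations with one global or Barker jump per draw, of the iterative eigenvector method for umbrella sampling, and of iterative Luce spectral ranking.

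**Key words and phrases.** Chip-firing; Eigenvector method; Free energy; Normalizing constant; Online estimation; Stochastic approximation; Weighted histogram analysis method.

## 1 Introduction

Many Monte Carlo calculations concern a collection of distributions

$$\mathrm dP_j=p_j\,\mathrm d\mu,\qquad p_j=q_j/Z_j,\qquad j=1,\ldots,m,$$

where $m\ge2$, the functions $q_j$ can be evaluated, and the constants $Z_j$ are unknown. The quantities sought are the free energies $\zeta_j^*=\log Z_j$, up to a common additive constant, and expectations $E_j(\phi)=\int\phi\,\mathrm dP_j$.

Tan (2017) studied two ways to estimate them. The first, self-adjusted mixture sampling, is online. A label moves at random among the distributions, and at step $t$ the free energy estimate of the current label $j$ is raised by $1/(\pi_jt)$, where $\pi_j$ is its target frequency. This explicit gain is optimal for the recursion, although an optimal gain ordinarily involves an unknown matrix.

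The second, weighted histogram analysis, is offline. All draws are stored, and a nonlinear system is solved afterwards. The global version is the nonparametric maximum likelihood estimator under independent sampling (Vardi 1985; Gill et al. 1988; Kong et al. 2003; Shirts & Chodera 2008). The local version evaluates each draw only under neighboring distributions.

The two approaches can differ greatly in accuracy. Tan derived an explicit variance gap for global jumps. In his example with 441 distributions and local jumps, the online mean squared error was about 45 times the offline one.

We show that the online recursion can match the offline one. The closed-form gain works because the flow of labels implicitly inverts the Hessian of the offline objective. Randomness in that flow is not needed for the inversion, and it accounts for the whole loss. We therefore record the probability mass sent to each label, and visit a label only when its visits have not exceeded the mass received. Theorem 2 shows that the resulting estimates are asymptotically equivalent to the offline ones. Each draw can be weighted when it is read and then discarded. Theorem 3 gives a finite-sample version.

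Our analysis also answers a convergence question about solvers. Tan et al. (2016) solve the offline equations by running self-adjusted sampling on the stored draws. The label chain is then generally nonreversible, and its stationary distribution is not the mixture assumed in existing convergence theory (Liang et al. 2007; Fort et al. 2015; Hult & Wu 2021; Predescu et al. 2021). Batch analogues are the iterative eigenvector method of Thiede et al. (2016) and the spectral ranking iteration of Maystre & Grossglauser (2015). We know of no general convergence proof for these methods; Meng & Wong (1996) treated the batch iteration for $m=2$. Theorems 1 and 4 establish convergence from every starting value.

Several ingredients have precedents.

- For a fixed, known transition matrix, our label rule is a chip-firing algorithm of the kind studied by Abiteboul et al. (2003) and Li & Propp (2023). It is related to rotor walks (Holroyd & Propp 2010) and herding (Welling 2009).
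- Exponentiated free energies, used in the proof of Theorem 3, also appear in the analysis of Predescu et al. (2021).
- Stochastic gradient methods have been applied to objectives of the offline type (Bercu & Bigot 2021; Galama et al. 2023). With slowly decreasing gains and averaging, such methods are first-order efficient under their usual conditions (Polyak & Juditsky 1992).

Thus the mere existence of an efficient recursion is not new. Here efficiency is attained by the last iterate, with the universal gain $1/(\pi_jt)$ and without an assumed mixing rate. For the offline estimator itself, see Li et al. (2023) on dependent draws and Micaletto (2026) on finite samples.

## 2 Weighted histogram analysis

Fix positive weights $\pi=(\pi_1,\ldots,\pi_m)^{\mathrm T}$ summing to 1. Write $\Pi=\operatorname{diag}(\pi)$, $\pi_{\min}=\min_j\pi_j$, $e_j$ for the $j$th unit vector, and $\operatorname{osc}v=\max_jv_j-\min_jv_j$. Quotients, logarithms and exponentials of vectors are taken coordinatewise. Free energy vectors that differ by a constant are identified. A contrast is a vector whose entries sum to 0.

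One notation covers both offline methods. Take a family of subsets $A$ of the labels, called windows. For each $j$, let $\Gamma(j,\cdot)$ be a probability distribution that is positive exactly on the windows containing $j$. For a draw $x$ with label $j$ and $q_j(x)>0$, define

$$w_k^A(x;\zeta)=\frac{\Gamma(k,A)\pi_k\mathrm e^{-\zeta_k}q_k(x)}{\sum_l\Gamma(l,A)\pi_l\mathrm e^{-\zeta_l}q_l(x)},\qquad u(j,x;\zeta)=\sum_{A\ni j}\Gamma(j,A)\,w^A(x;\zeta).\tag{1}$$

Then $u$ is a probability vector. A single window containing all labels gives the global jump. Windows consisting of two neighbors give the local jump with Barker's acceptance probability. The first two derivatives of $u$ in $\zeta$ are uniformly bounded, and

$$u_k(j,x;\zeta')\le \mathrm e^{\operatorname{osc}(\zeta'-\zeta)}u_k(j,x;\zeta).\tag{2}$$

Given labeled draws $(L_s,X_s)$, $s\le t$, let $N(t)=\sum_{s\le t}e_{L_s}$. Let $\hat\eta$ solve

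$$\sum_{s\le t}u(L_s,X_s;\hat\eta)=N(t).\tag{3}$$

The offline estimates are

$$\hat\zeta^{(t)}=\hat\eta+\log\frac{N(t)}{t\pi},\qquad \hat E_k(\phi)=\frac1{N_k(t)}\sum_{s\le t}\phi(X_s)u_k(L_s,X_s;\hat\eta).\tag{4}$$

For the two choices of windows above, these are the global and local stratified estimators of Tan (2017).

We allow the draws with label $j$ to follow a distribution $G_j$ other than $P_j$, provided $G_j(q_j>0)=1$. Examples are the empirical distribution of a stored sample and the limiting distribution of a biased simulator. Let $F(\zeta)$ be the transition matrix whose $j$th row, regarded as a vector, is

$$F_j(\zeta)=\int u(j,x;\zeta)\,\mathrm dG_j(x).$$

Call $j\to k$ an arc if $F_{jk}(\zeta)>0$; this does not depend on $\zeta$. **We assume throughout that the arcs form a strongly connected graph.** Let $\rho(\zeta)$ be the stationary distribution of $F(\zeta)$, and put

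$$\kappa(\zeta)=\sum_j\pi_j\int\sum_{A\ni j}\Gamma(j,A)\log\frac{w_j^A(x;0)}{w_j^A(x;\zeta)}\,\mathrm dG_j(x).$$

**Lemma 1.** The function $\kappa$ is convex, with gradient $\pi-F(\zeta)^{\mathrm T}\pi$. Modulo constants, it has compact sublevel sets and a unique minimizer $\zeta^\dagger$. For every $\zeta\ne\zeta^\dagger$,

$$\nabla\kappa(\zeta)^{\mathrm T}\{\rho(\zeta)/\pi\}<0.\tag{5}$$

Existence and uniqueness are classical (Vardi 1985). Inequality (5) says that the mean direction of self-adjustment decreases the offline objective, whether or not $F(\zeta)$ is reversible. All proofs are in the Appendix. If $G_j$ is the empirical distribution of $n_j$ draws and $\pi_j\propto n_j$, then $\zeta^\dagger$ is the offline estimate from those draws.

Suppose now that $G_j=P_j$. Put $z=\exp(\zeta-\zeta^*)$ and $f_l^A=\Gamma(l,A)\pi_lp_l/z_l$. Then

$$\frac{\pi_j}{z_j}F_{jk}(\zeta)=\sum_A\int\frac{f_j^Af_k^A}{\sum_lf_l^A}\,\mathrm d\mu\tag{6}$$

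is symmetric in $j$ and $k$. Hence $\rho(\zeta)\propto\pi/z$ and $\zeta^\dagger=\zeta^*$. The matrix $D(z)=\operatorname{diag}(\pi/z)\{I-F(\zeta)\}$ is the Laplacian of a connected graph with conductances (6), and

$$v^{\mathrm T}D(z)v=\sum_A\int\min_{c\in\mathbb R}\sum_lf_l^A(v_l-c)^2\,\mathrm d\mu.\tag{7}$$

Write $D=D(\mathbf 1)$, with pseudoinverse $D^+$. Differentiating (1) and using (6) gives

$$D=\sum_j\pi_j\int H(j,x)\,\mathrm dP_j(x),\qquad H(j,x)=-\frac{\partial u(j,x;\zeta^*)}{\partial\zeta^{\mathrm T}}.\tag{8}$$

So $D$ is both the Laplacian of the label flow and the Hessian of $\kappa$ at $\zeta^*$.

## 3 Balanced self-adjusted sampling

For each $j$, let $X_{j1},X_{j2},\ldots$ be a stream of draws with $q_j(X_{ji})>0$. A stream may be generated on request, for example by advancing a Markov chain kept for that label. Start from any $\zeta^{(0)}$ and from the balance $b_0=0\in\mathbb R^m$.

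*Balanced self-adjusted sampling:*

- *Label*: Choose any $L_t$ whose entry in $b_{t-1}$ is nonnegative, using only the past.
- *Draw*: Let $X_t$ be the next unread draw of stream $L_t$, and set $u_t=u(L_t,X_t;\zeta^{(t-1)})$.
- *Update*: Set

$$b_t=b_{t-1}+u_t-e_{L_t},\qquad \zeta^{(t)}=\zeta^{(t-1)}+\gamma_t\,e_{L_t}/\pi.\tag{9}$$

With $\gamma_t=1/t$, the second update is Tan's optimal binary scheme. Expectations are estimated by the running averages

$$\tilde E_k(\phi)=\frac{\sum_{s\le t}\phi(X_s)u_{s,k}}{\sum_{s\le t}u_{s,k}}.$$

The entries of $b_t$ sum to 0, so an eligible label always exists. An entry can decrease only when it is nonnegative, and then by at most 1. Therefore

$$\min_jb_{t,j}\ge-1,\qquad \|b_t\|_1\le2m,\qquad |v^{\mathrm T}b_t|\le m\operatorname{osc}v\quad(v\in\mathbb R^m).\tag{10}$$

If a list of eligible labels is maintained, a local step costs a number of operations proportional to the size of the neighborhood.

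Consistency requires only a law of large numbers.

**(A1)** For each $j$ and each bounded measurable $\phi$, $n^{-1}\sum_{i\le n}\phi(X_{ji})\to\int\phi\,\mathrm dG_j$ almost surely.

**Theorem 1.** Suppose that (A1) holds and $t\gamma_t\to1$. Then, for every $\zeta^{(0)}$, almost surely

$$\operatorname{osc}(\zeta^{(t)}-\zeta^\dagger)\to0,\qquad N(t)/t\to\pi.$$

The conclusion also holds for any other label rule under which $b_t/t\to0$ almost surely. It continues to hold if $u_t$ replaces $e_{L_t}$ in the update of $\zeta$.

No truncation of $\zeta$ is needed. The random rule $L_{t+1}\sim u_t$ is covered, because $b_t$ then differs by a bounded term from a martingale with bounded increments. Streams that resample stored draws, or cycle through them, satisfy (A1). Thus the stochastic solver with one global or Barker jump per draw converges to the offline estimate for every strongly connected data set.

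## 4 Comparison with offline estimation

Let $G_j=P_j$, and define

$$S_j(n)=\sum_{i\le n}\{u(j,X_{ji};\zeta^*)-F_j(\zeta^*)\},\qquad \xi_t=\sum_jS_j\{N_j(t)\}.$$

**(A2)** The law of each stream is absolutely continuous with respect to that of a stationary ergodic sequence with marginal $P_j$, under which $E\max_{i\le n}|S_j(i)|=O(n^{1/2})$.

The streams may depend on one another. Condition (A2) holds for independent draws. By the usual martingale decomposition, it also holds for geometrically ergodic chains whose initial law is absolutely continuous with respect to the stationary law.

**Theorem 2.** Suppose that (A2) holds and that, for some constant $c$, $\gamma_t=1/(t+c)$ for all large $t$. Run balanced self-adjusted sampling from any $\zeta^{(0)}$. Almost surely, the offline estimates (4), based on the same draws, exist for all large $t$. For every contrast $a$, label $k$ and bounded $\phi$,

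$$a^{\mathrm T}(\zeta^{(t)}-\hat\zeta^{(t)})=o_p(t^{-1/2}),\qquad \tilde E_k(\phi)-\hat E_k(\phi)=o_p(t^{-1/2}).$$

Moreover, $N(t)-t\pi=O_p(t^{1/2})$ and

$$a^{\mathrm T}(\zeta^{(t)}-\zeta^*)=t^{-1}a^{\mathrm T}D^+\xi_t+o_p(t^{-1/2}).\tag{11}$$

Informally, let $\theta_t$ be the centered error and $x_t=N(t)/\pi-t\mathbf 1$. Linearizing the balance gives

$$b_t\approx\xi_t-Dx_t-D\sum_{s<t}\theta_s,$$

where $D$ enters first as the Laplacian and then as the Hessian. For the gain $1/t$, summation by parts gives $x_t+\sum_{s<t}\theta_s=t\theta_t$. Hence $tD\theta_t\approx\xi_t-b_t$. Random labels make $b_t$ of order $t^{1/2}$, whereas balanced labels keep it bounded.

**Corollary 1.** In Theorem 2, suppose that all draws are independent. Then $t^{1/2}a^{\mathrm T}(\zeta^{(t)}-\zeta^*)\to\mathrm N(0,\sigma_a^2)$ in distribution, where

$$\sigma_a^2=\sum_j\pi_j\operatorname{var}_{P_j}\{a^{\mathrm T}D^+u(j,X;\zeta^*)\}.\tag{12}$$

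For the global method, $\sigma_a^2=a^{\mathrm T}(D^+-\Pi^{-1})a$.

The last expression is the variance of the nonparametric maximum likelihood estimator with sampling proportions $\pi$. It is the smallest of the variances compared in Corollary 1 of Tan (2017), where only offline estimators attain it.

The improvement can be arbitrarily large. With independent draws, random labels $L_{t+1}\sim u_t$ and the binary update, Tan's variance formula gives

$$2a^{\mathrm T}D^+a-a^{\mathrm T}\Pi^{-1}a\ \ge\ a^{\mathrm T}D^+a.$$

The inequality holds because (6) implies $D\le\Pi$. For the local method, suppose that $\log(q_k/q_j)$ has range at most $\epsilon$ under $P_j$ whenever $j$ and $k$ are neighbors. Then $|u_k-F_{jk}|\le(\mathrm e^\epsilon-1)F_{jk}$ for $k\ne j$, and the Cauchy–Schwarz inequality gives

$$\sigma_a^2\le2(\mathrm e^\epsilon-1)^2\,a^{\mathrm T}D^+a.$$

The balancing rule does not carry a configuration from one label to another. If exchanges are needed for mixing, they must occur in the sampler that produces the streams. Parallel tempering is permitted by Theorem 2 whenever (A2) holds. Its replicas advance together, so with equal weights $O_p(t^{1/2})$ unread draws must be buffered.

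## 5 Finite samples

The difficulty caused by poor overlap is measured by the largest effective resistance,

$$R=\max_{j,k}(e_j-e_k)^{\mathrm T}D^+(e_j-e_k).$$

Since $D_{jj}\le\pi_j$, we have $R\ge1/\pi_{\min}$. Following Tan's use of two stages, take integers $T$ and $t_0$ and set

$$\gamma_t=\begin{cases}1/T,&t\le t_0,\\ 1/(t-t_0+T),&t>t_0.\end{cases}\tag{13}$$

**Theorem 3.** There are absolute constants $C_0,C_1$ with the following property. Suppose that all draws are independent, with $X_{ji}\sim P_j$, and that $\operatorname{osc}(\zeta^{(0)}-\zeta^*)\le K$. Fix $n>t_0$ and $0<\delta<1$. Put $\Lambda=\log(mn/\delta)$ and $\tau=n-t_0+T$. Use balanced self-adjusted sampling with gains (13), where

$$T\ge C_0\,mR\Lambda^2/\pi_{\min},\qquad t_0\ge(2K+1)T.$$

Then for each $a=e_j-e_k$, with probability at least $1-\delta$,

$$|a^{\mathrm T}(\zeta^{(n)}-\zeta^*)|\le\sigma_a\sqrt{\frac{2\log(4/\delta)}{\tau}}+\frac{C_1T}{\tau}.$$

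No moment condition on density ratios is imposed. The leading term has the offline variance (12) and the Gaussian constant. Up to logarithms, the smallest permitted burn-in is linear in the initial error and in $R$.

For the global method, $\max_{a=e_j-e_k}\sigma_a^2\ge R-2/\pi_{\min}$. Under poor overlap, the leading term alone therefore requires a sample size of order $R$. We do not claim that the extra factor $m/\pi_{\min}$ is necessary.

## 6 Eigenvector iterations

For stored data, the visit frequencies can be computed from a linear system. This leads to the iteration

$$\zeta\leftarrow\zeta+\log r(\zeta).\tag{14}$$

Write $M_{jk}=\pi_jF_{jk}(\zeta)$. We consider two definitions of the positive vector $r$:

$$\sum_jr_jM_{jk}=r_k\pi_k\quad\text{for all }k,\tag{15}$$

or

$$\sum_kM_{jk}/r_k=\Big(\sum_iM_{ij}\Big)\Big/r_j\quad\text{for all }j.\tag{16}$$

Each is the stationarity equation of an irreducible chain and determines $r$ up to a factor. Equation (15) gives $r=\rho/\pi$; with a single window it defines the iterative eigenvector method of Thiede et al. (2016). For (16), take $x$ to be a choice set, its label to be the chosen item, and $q_k(x)=1\{k\in x\}$. Iteration (14) is then iterative Luce spectral ranking, with item strengths $\pi_k\mathrm e^{-\zeta_k}$.

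**Theorem 4.** For any windows and any strongly connected $G_1,\ldots,G_m$, iteration (14), with either (15) or (16), strictly decreases $\kappa$ unless $\zeta=\zeta^\dagger$. It converges to $\zeta^\dagger$, modulo constants, from every starting value.

Neither damping nor a line search is needed, and the data need not come from the model.

## 7 Conclusion

Self-adjustment solves the weighted histogram equations as the draws arrive. Once the labels are balanced, the closed-form gain gives offline accuracy for both free energies and expectations.

The results have three limitations. They require overlap, so they do not cover partition-based sampling. The finite-sample bound assumes independent draws, and its dependence on $m$ is probably conservative. Finally, we report no simulations, so performance at moderate sample sizes with hundreds of distributions remains to be assessed.

## 8 Appendix

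**Proof of Lemma 1.** The integrand defining $\kappa$ is bounded in absolute value by $\operatorname{osc}\zeta$. By (1),

$$\kappa(\zeta+v)-\kappa(\zeta)=\sum_j\pi_j\int\sum_{A\ni j}\Gamma(j,A)\log\Big\{\sum_kw_k^A(x;\zeta)\mathrm e^{v_j-v_k}\Big\}\,\mathrm dG_j.\tag{17}$$

This gives convexity and the stated gradient. The second derivative in direction $v$ is an average of variances of $v$ under the vectors $w^A$. It vanishes only if $v$ is constant along every arc, and hence constant.

If $v$ is nonconstant, some arc leaves the set on which it is maximal. Dominated convergence in (17) then gives $\lim_{s\to\infty}\kappa(sv)/s>0$. Thus the sublevel sets are compact modulo constants, and the minimizer is unique.

With $r=\rho/\pi$, stationarity gives

$$-\nabla\kappa^{\mathrm T}r=\sum_{j,k}\rho_jF_{jk}\Big(\frac{r_k}{r_j}-1\Big)\ge\sum_{j,k}\rho_jF_{jk}\log\frac{r_k}{r_j}=0.$$

This use of $y-1\ge\log y$ on a circulation is familiar from Horn & Jackson (1972). Equality forces $r$ to be constant, so that $\rho=\pi$ and $\nabla\kappa=0$. ∎

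**Proof of Theorem 1.** *Step 1: a uniform law of large numbers.* Given $\epsilon>0$, choose a finite partition of the state space with one exceptional cell of $G_j$-probability at most $\epsilon$. Arrange that on every other cell each $q_k$ is either identically zero, or positive with $\log q_k$ varying by at most $\epsilon$. On such a cell, $u(j,\cdot;\zeta)$ varies by at most $\mathrm e^{2\epsilon}-1$ in $\ell_1$, uniformly in $\zeta$. Applying (A1) to the cells, and letting $\epsilon\to0$ along a sequence, gives almost surely

$$\sup_\zeta\Big\|\sum_{i\le n}\{u(j,X_{ji};\zeta)-F_j(\zeta)\}\Big\|_1=o(n).\tag{18}$$

The rest of the argument is pathwise. Fix a small $\epsilon$, put $t'=t+\lceil\epsilon t\rceil$, and let $\nu$ be the vector of label frequencies in $(t,t']$. During this interval $\zeta$ moves by $O(\epsilon)$, and the draws read from each stream are consecutive. From (2), (18) and $b_t=o(t)$,

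$$\|F(\zeta^{(t)})^{\mathrm T}\nu-\nu\|_1=O(\epsilon)+o(1),\qquad \zeta^{(t')}-\zeta^{(t)}=\epsilon\nu/\pi+O(\epsilon^2)+o(1).\tag{19}$$

The implied constants depend only on $m$ and $\pi$, and $o(1)$ refers to $t\to\infty$ with $\epsilon$ fixed. The second relation holds for either update, because $\sum_{t<s\le t'}(u_s-e_{L_s})=o(t)$.

*Step 2: boundedness.* We claim that there are $K_0,\delta_0>0$ with the following property. If $\operatorname{osc}\zeta\ge K_0$ and a probability vector $\nu$ satisfies $\|F(\zeta)^{\mathrm T}\nu-\nu\|_1\le\delta_0$, then

$$\nu_j\le\pi_j/2\quad\text{whenever }\zeta_j\ge\max\zeta-1.\tag{20}$$

Otherwise, take a sequence of counterexamples with $\max\zeta=0$, oscillation tending to infinity and residual tending to zero. Pass to a subsequence along which $\zeta$ converges in $[-\infty,0]^m$, $F(\zeta)\to F^\infty$ and $\nu\to\nu^\infty$. Let $B$ be the set of coordinates with finite limits. It is nonempty and proper. The vector $\nu^\infty$ is stationary for $F^\infty$, and $\nu^\infty(B)>0$.

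If $j\notin B$ and $k\in B$, then $u_k(j,x;\zeta)\to0$, because $q_j(x)>0$. Hence $B^c$ is closed for $F^\infty$.

Now let $j\in B$ and let $j\to k$ be an arc. Some window $A$ contains $j$ and $k$, and $q_k>0$ on a set of positive $G_j$-probability. At each point of that set, the $k$th term in the denominator of (1) is bounded below along the sequence, while the terms indexed by $B$ are bounded above. The total weight of $\{k\}\cup B^c$ therefore has positive lower limit. Fatou's lemma gives $F^\infty(j,\{k\}\cup B^c)>0$.

By strong connectivity, $F^\infty$ can reach $B^c$ from every point of $B$. Thus $B$ is transient, contradicting $\nu^\infty(B)>0$. This proves (20).

Let $V(\zeta)=\max\zeta-\pi^{\mathrm T}\zeta$, so that $\pi_{\min}\operatorname{osc}\zeta\le V(\zeta)\le\operatorname{osc}\zeta$. Take $\epsilon$ small and $t$ large. If $\operatorname{osc}\zeta^{(t)}\ge K_0$, then (19) and (20) show that the maximum rises by at most $\epsilon/2+O(\epsilon^2)+o(1)$. The weighted mean rises by $\epsilon+O(\epsilon^2)+o(1)$. So $V$ falls by at least $\epsilon/4$. In every interval it moves by $O(\epsilon)$. Iterating over successive intervals shows that $\operatorname{osc}\zeta^{(t)}$ is bounded.

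*Step 3: convergence.* On a compact set containing the iterates modulo constants, $F(\zeta)$ is continuous and irreducible. Hence (19) implies $\nu=\rho(\zeta^{(t)})+O(\epsilon)+o(1)$, and

$$\kappa(\zeta^{(t')})-\kappa(\zeta^{(t)})=\epsilon\,\nabla\kappa(\zeta^{(t)})^{\mathrm T}\{\rho(\zeta^{(t)})/\pi\}+O(\epsilon^2)+o(1).$$

Fix $\eta>0$. By (5), the coefficient of $\epsilon$ is bounded above by a negative constant on the part of the compact set where $\kappa\ge\min\kappa+\eta$. For all small $\epsilon$, it follows that

$$\limsup_t\kappa(\zeta^{(t)})\le\min\kappa+\eta+O(\epsilon).$$

Letting $\epsilon$ and then $\eta$ tend to zero proves convergence. The interval frequencies are then $\pi+O(\epsilon)+o(1)$, which gives $N(t)/t\to\pi$. ∎

**Proof of Theorem 2.** Let $\theta_t$ be $\zeta^{(t)}-\zeta^*$, shifted so that $\pi^{\mathrm T}\theta_t=0$. Let $x_t=N(t)/\pi-t\mathbf 1$ and $U_t=\sum_{s\le t}\theta_{s-1}$. Write $\Delta$ for a one-step increment. Theorem 1 gives $\theta_t\to0$ and $x_t/t\to0$. Since $\Delta\theta_t=\gamma_t\Delta x_t$, summation by parts gives

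$$t\theta_t=x_t+U_t+O(1).\tag{21}$$

Put

$$Y_t=1+\max_{1\le s\le t}s^{3/4}|\theta_s|,\qquad W_t=t^{1/4}Y_t.$$

Then $t\theta_t$, $x_t$ and $\sum_{s<t}|\theta_s|$ are $O(W_t)$. Because $\theta_s\to0$, we also have $\sum_{s<t}|\theta_s|^2=o(W_t)$. Order statements without a subscript $p$ hold almost surely.

We have $e_j-F_j(\zeta^*)=De_j/\pi_j$ and $D\mathbf 1=0$. With $H_s=H(L_s,X_s)$, Taylor expansion therefore gives

$$\Delta b_s=\Delta\xi_s-D\Delta x_s-H_s\theta_{s-1}+O(|\theta_{s-1}|^2).\tag{22}$$

*Step 1: averaging over blocks.* For a bounded $f(j,x)$, put $f_s=f(L_s,X_s)$ and $\bar f=\sum_j\pi_j\int f(j,x)\,\mathrm dP_j$. We prove that

$$\sum_{s\le t}(f_s-\bar f)\theta_{s-1}=o(W_t).\tag{23}$$

For a sequence $g_s$ and an integer $\ell$, define

$$d_\ell(g)=\limsup_{n\to\infty}\frac1{n\ell}\sum_{i=0}^{n-1}\Big|\sum_{i\ell<s\le(i+1)\ell}g_s\Big|.$$

First suppose that $f(j,\cdot)$ has mean zero under every $P_j$. Let $A_{ji}=h^{-1}\sum_{l=0}^{h-1}f(j,X_{j,i+l})$. Over any consecutive run of indices, the sums of $f(j,X_{ji})$ and $A_{ji}$ differ by at most $2h\|f\|_\infty$. Each block reads one such run from each stream. Birkhoff's theorem gives

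$$d_\ell(f)\le\sum_jE|A_{j1}|+2mh\|f\|_\infty/\ell,$$

with expectations taken under the stationary laws. Let $\ell\to\infty$ and then $h\to\infty$. The mean ergodic theorem shows that $d_\ell(f)\to0$.

In particular, $d_\ell(\Delta\xi)\to0$. The matrix $D$ is injective on $\{v:\pi^{\mathrm T}v=0\}$. By (10), (22) and $\theta_s\to0$,

$$d_\ell(\Delta x)\le C\{d_\ell(\Delta\xi)+1/\ell\}\to0.$$

For general $f$, the sequence $f_s-\bar f$ is the sum of a function centered within each stream and a linear combination of the coordinates of $\Delta x_s$. Thus $d_\ell(f-\bar f)\to0$.

In block $i\ge1$, replace $\theta_{s-1}$ by $\theta_{i\ell}$. The difference is $O(1/i)$, so the total error, including the first and last blocks, is $O(\ell\log t)$. Since $|\theta_{i\ell}|\le Y_t(i\ell)^{-3/4}$, summation by parts bounds the remaining sum by $\{4d_\ell(f-\bar f)+o(1)\}W_t$. This proves (23).

*Step 2: the online estimate.* Sum (22), and apply (23) to the entries of $H$. By (8), (10) and (21),

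$$tD\theta_t=\xi_t+o(W_t).\tag{24}$$

For all $s$ beyond some finite random $s_0$, it follows that $s^{3/4}|\theta_s|\le Cs^{-1/4}|\xi_s|+Y_s/2$. Hence

$$Y_t\le Y_{s_0}+2+2C\max_{1\le s\le t}s^{-1/4}|\xi_s|.$$

Now $|\xi_s|\le\sum_j\max_{i\le s}|S_j(i)|$. Under the stationary law of stream $j$, splitting $[1,t]$ into dyadic intervals and using (A2) gives

$$E\max_{1\le s\le t}s^{-1/4}\max_{i\le s}|S_j(i)|=O(t^{1/4}).$$

Bounds in probability are preserved under absolute continuity. Therefore $W_t=O_p(t^{1/2})$. This proves (11) and the assertion about $N(t)$.

*Step 3: the offline estimate.* Equation (3) is the first-order condition for the empirical version of $\kappa$. By (18) and $N(t)/t\to\pi$, its gradient converges locally uniformly to $\nabla\kappa$. Its Hessian at $\zeta^*$ converges to $D$. By convexity, a unique root modulo constants exists for all large $t$, and it converges to $\zeta^*$.

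Let $v_t$ be $\hat\eta-\zeta^*$, centered with respect to $\pi$. Expanding (3) gives

$$0=\xi_t-Dx_t-t\{D+o(1)\}v_t.$$

Thus $tv_t=O(W_t)$, and (21) and (24) yield

$$tv_t=U_t+o(W_t).\tag{25}$$

Consequently, modulo constants,

$$\hat\zeta^{(t)}-\zeta^*=v_t+\log(\mathbf 1+x_t/t)=\theta_t+o(W_t/t).$$

Finally, expand the numerators of $\tilde E_k(\phi)$ and $\hat E_k(\phi)$ about $\zeta^*$. Their difference is

$$-\sum_{s\le t}\phi(X_s)\{H_s(\theta_{s-1}-v_t)\}_k+o(W_t).$$

This is $o(W_t)$, by (23) and the law of large numbers for $\phi H$, together with (25). The denominators differ by the bounded quantity $b_{t,k}$, and both are asymptotic to $t\pi_k$. ∎

**Proof of Corollary 1.** The process $\xi_t$ is a martingale with bounded increments, and $N(t)/t\to\pi$. Apply the martingale central limit theorem to (11). For the global method, put $M=\Pi F(\zeta^*)=\Pi-D$. By (6),

$$\sum_j\pi_j\operatorname{var}_{P_j}(u)=M-M\Pi^{-1}M=D-D\Pi^{-1}D,$$

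which gives the stated variance. ∎

**Proof of Theorem 3.** All implied constants in this proof are absolute. We use Freedman's (1975) inequality in the following form. If a martingale $M_s$ starts at 0 and has increments bounded in absolute value by $B$, then for $v,x>0$,

$$\Pr\{\text{for some }s,\ |M_s|\ge\sqrt{2vx}+2Bx/3\text{ and }\langle M\rangle_s\le v\}\le2\mathrm e^{-x}.$$

*Step 1: an identity valid for all $\zeta$.* For any $a=e_j-e_k$, let $h(z)=D(z)^+a$. This vector is homogeneous of degree one in $z$. Write $\bar z=\max z$. By (7), $D(z)\ge D/\bar z$. The maximum principle for a graph Laplacian gives

$$\operatorname{osc}h(z)=a^{\mathrm T}h(z)=h(z)^{\mathrm T}D(z)h(z)\le R\bar z.\tag{26}$$

Suppose that $\|\log(z'/z)\|_\infty\le\eta\le3$. Then (7) gives $\mathrm e^{-\eta}D(z)\le D(z')\le\mathrm e^\eta D(z)$. On the space of contrasts, $D(z)^{1/2}D(z')^+D(z)^{1/2}-I$ therefore has norm at most $\mathrm e^\eta-1$. Thus $g=h(z')-h(z)$ satisfies

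$$g^{\mathrm T}D(z)g\le C\eta^2R\bar z,\qquad \operatorname{osc}g\le C\eta R\bar z.\tag{27}$$

The second bound follows from the first by Cauchy–Schwarz and (26).

Let $z_t=\exp(\zeta^{(t)}-\zeta^*)$ and $\varepsilon_t=u_t-F_{L_t}(\zeta^{(t-1)})$. The $\varepsilon_t$ are martingale differences. For a predictable vector $v$, with $l=L_t$, we have $|v^{\mathrm T}\varepsilon_t|\le\operatorname{osc}v$ and

$$\operatorname{var}_{t-1}(v^{\mathrm T}\varepsilon_t)\le\sum_iF_{li}(v_i-v_l)^2\le\frac{\bar z_{t-1}}{\pi_{\min}}v^{\mathrm T}D(z_{t-1})v.\tag{28}$$

By the definition of $D(z)$, $h(z)^{\mathrm T}(e_l-F_l)=a_lz_l/\pi_l$. Also $e_{L_t}-F_{L_t}=\varepsilon_t-\Delta b_t$. Since $\gamma_t\le\pi_{\min}$, expanding the exponential in the update gives

$$a^{\mathrm T}\Delta z_t=\gamma_th(z_{t-1})^{\mathrm T}(\varepsilon_t-\Delta b_t)+O(\gamma_t^2\bar z_{t-1}/\pi_{\min}^2).\tag{29}$$

*Step 2: burn-in.* Divide time into consecutive blocks, ending each as soon as its gains sum to at least 1. Within a block, $\sum\gamma_t\le2$ and $\sum\gamma_t^2\le2/T$. Divide (29) by $\bar z_{t-1}$, and sum over any subinterval of a block.

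By (26) and (28), the martingale part has increments at most $R/T$ and predictable variance at most $2R/(\pi_{\min}T)$. Apply Freedman's inequality and a union bound over pairs and blocks. With probability at least $1-\delta/6$, all these martingale sums up to time $n$ are

$$O\Big(\sqrt{R\Lambda/(\pi_{\min}T)}+R\Lambda/T\Big).$$

By (27), successive values of $h(z_t/\bar z_t)$ differ in oscillation by at most $CR\gamma_t/\pi_{\min}$. The gains are nonincreasing. Summation by parts and (10) therefore bound the balance term by $CmR/(\pi_{\min}T)$. The last term of (29) obeys the same bound, because $R\ge1/\pi_{\min}$. For large $C_0$, every normalized sum is at most $1/10$ in absolute value.

The sequence $\bar z_t$ is nondecreasing. Another summation by parts gives $|a^{\mathrm T}(z_t-z_s)|\le\bar z_t/10$ whenever $s$ is the start of a block and $t$ lies in it. A coordinate that is maximal at time $t$ has gained at least $\bar z_t-\bar z_s$. Hence

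$$\min z_t\ge0.9\bar z_t-\bar z_s.$$

In particular, if $\bar z_t>\mathrm e^{1/2}\bar z_s$, then $\operatorname{osc}\log z_t\le\log4$. Call a block good if this growth occurs by its end.

In any other block, $\operatorname{osc}\log z$ rises by at most $1/2$. The nonnegative quantity $\log\bar z-\pi^{\mathrm T}\log z$ falls by at least $1/2$, since $\pi^{\mathrm T}\log z$ rises by the sum of the gains. This quantity is initially at most $K$, so a good block ends by time $(2K+1)T$. After a good block it is at most $\log4<3/2$, so at most two other blocks can follow in succession. Applying the same dichotomy within blocks gives

$$\operatorname{osc}\log z_t\le\log4+3/2<3,\qquad t_0\le t\le n.\tag{30}$$

*Step 3: a preliminary rate.* Relabel time in the second stage as $s=t-t_0+T$, so that $T\le s\le\tau$ and the gain at step $s$ is $1/s$. Let $\theta_s$ be the centered error and $y_s=\exp\theta_s$. On the event (30), homogeneity and (29) give

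$$\mathrm e^{1/s}a^{\mathrm T}y_s-a^{\mathrm T}y_{s-1}=s^{-1}h(y_{s-1})^{\mathrm T}(\varepsilon_s-\Delta b_s)+O(s^{-2}\pi_{\min}^{-2}).$$

Multiply by $s$, use $s\mathrm e^{1/s}=s+1+O(1/s)$, and sum. By (10), (26) and (27), the balance term is $O(mR\Lambda/\pi_{\min})$. Therefore

$$(s+1)a^{\mathrm T}y_s=\sum_{T<r\le s}h(y_{r-1})^{\mathrm T}\varepsilon_r+O(T).\tag{31}$$

Stop the martingale when $\operatorname{osc}\theta$ first exceeds 3. Its increments are $O(R)$, and its predictable variance at time $s$ is $O(sR/\pi_{\min})$. Apply Freedman's inequality for every $s$ and every pair. Outside a further event of probability $\delta/6$,

$$\operatorname{osc}\theta_s\le C\sqrt{T/s},\qquad T\le s\le\tau.\tag{32}$$

*Step 4: the leading term.* Let $\varepsilon_r^*=u(L_r,X_r;\zeta^*)-F_{L_r}(\zeta^*)$. Consider the martingale with increments

$$h(y_{r-1})^{\mathrm T}\varepsilon_r-h(\mathbf 1)^{\mathrm T}\varepsilon_r^*,$$

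stopped when (30) or (32) first fails. Its increments are $O(R)$. Their conditional variances are at most $C(\operatorname{osc}\theta_{r-1})^2R/\pi_{\min}$. To see this, apply (27) and (28) to the change in $h$. For the change in $u$, use $|u_i(\zeta)-u_i(\zeta^*)|\le C\operatorname{osc}(\theta)u_i(\zeta^*)$, which follows from (2), and repeat the calculation in (28).

The total predictable variance is thus $O(RT\Lambda/\pi_{\min})$. Outside another event of probability $\delta/6$, this martingale is $O(T)$. Moreover, $a^{\mathrm T}y_\tau=a^{\mathrm T}\theta_\tau+O(T/\tau)$ by (32). So (31) becomes

$$\tau a^{\mathrm T}\theta_\tau=M^*+O(T),\qquad M^*=\sum_{T<r\le\tau}a^{\mathrm T}D^+\varepsilon_r^*.$$

Let $N'$ be the vector of counts in the second stage. Summation by parts and (32) give

$$N'/\pi-(\tau-T)\mathbf 1=\tau\theta_\tau-T\theta_T-\sum_{T<r\le\tau}\theta_{r-1}=O(\sqrt{T\tau})$$

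in every coordinate. Thus $\langle M^*\rangle\le\sigma_a^2(\tau+C\sqrt{T\tau})$ on the events already retained. Apply Freedman's inequality with $x=\log(4/\delta)\le\Lambda$. Outside an event of probability $\delta/2$,

$$|M^*|\le\sigma_a\sqrt{2\tau x}+C\sigma_a\sqrt{Tx}+Rx.$$

Averaging the first bound in (28) over $l$ with weights $\pi_l$ gives $\sigma_a^2\le2R$. The last two terms are therefore $O(T)$. The excluded probabilities sum to $\delta$. ∎

**Proof of Theorem 4.** Draw $j\sim\pi$, $x\sim G_j$ and $A\sim\Gamma(j,\cdot)$, and set

$$Q=\sum_kw_k^A(x;\zeta)\,r_j/r_k.$$

Under either (15) or (16), $EQ=\sum_{j,k}M_{jk}r_j/r_k=1$. By (17),

$$\kappa(\zeta+\log r)-\kappa(\zeta)=E\log Q\le EQ-1=0,$$

with equality only if $Q=1$ almost surely.

If $j$ minimizes $r$, then $Q\le1$ given $j$, and equality forces $r_k=r_j$ along every arc $j\to k$. Strong connectivity then makes $r$ constant. In either system this means $F(\zeta)^{\mathrm T}\pi=\pi$, so $\zeta=\zeta^\dagger$.

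Modulo constants, the update is continuous and the iterates remain in a compact sublevel set. The decrease in $\kappa$ must vanish at every limit point. Hence $\zeta^\dagger$ is the only limit point. ∎
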